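# Easy and hard Boolean hidden shift problems with the same power spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Boolean hidden shift problem, a function $f$ on $N=2^n$ points is known, and $s$ must be found by querying $f(x+s)$. The standard Fourier-analytic bounds for this problem depend only on the absolute values of the Fourier coefficients of $f$. We determine how much these values reveal about its quantum query complexity. They decide whether one query suffices. However, a function solvable with two queries can share them with a function that needs $\Omega(N^{1/4})$. In general, if one function needs at most $T\ge2$ queries, the other can need $\Theta(N^{1/4}+N^{1/6}T^{2/3})$ and no more. The proof gives an explicit formula, accurate to a factor $1+o(1)$, for the complexity of every function that needs $\omega(N^{1/4})$ queries. This completes the classification of the hardest instances. We also show that correlations of order $p$ determine the complexity up to a factor $\mathrm{poly}(n)$ exactly when $p=\Omega(n/\log n)$.

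## 1 Introduction

The Fourier transform turns a translation into a phase. Van Dam, Hallgren, and Ip [DHI06] used this to recover an unknown shift of the Legendre symbol on a quantum computer. Their method has since been adapted to many other functions [Röt10, GRR11, ORR12, ABOS25]. We consider the Boolean version, writing $N=2^n$ throughout.

**Problem 1** ($\mathrm{BHSP}_f$). A function $f\colon\mathbb Z_2^n\to\mathbb Z_2$ is known in full. Using queries to $f_s(x):=f(x+s)$, find the unknown $s$, up to shifts that leave $f$ unchanged.

Let $Q_\varepsilon(f)$ be the quantum query complexity of this problem with worst-case error $\varepsilon$, and let $Q:=Q_{1/3}$. Childs, Kothari, Ozols, and Roetteler [CKOR13] studied how this quantity varies with $f$. They proved that, for $n\geq 2$, exact one-query algorithms exist precisely for bent functions. They showed that $Q(f)=O(\sqrt N)$ always holds, and they used the Hamming weight to restrict the functions that attain this bound. They also analyzed the pretty good measurement on $t$ parallel queries, and suggested a $t$-fold form of quantum rejection sampling as a route to an algorithm that is optimal for all $f$.

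Bentness, the Hamming weight up to complementation, and the guarantees for both algorithms all depend only on the *power spectrum* of $f$, meaning the absolute values of its Fourier coefficients. So does the minimum influence, which governs the algorithm of [GRR11]. Borrowing a term from crystallography [Pat44], we call two functions *homometric* if they have the same power spectrum. The following question does not appear to have been considered.

**Problem 2.** If $f$ and $g$ are homometric and $Q(f)\le T$, how large can $Q(g)$ be?

We answer it up to constant factors for every $T$. There are three regimes:

- If $T=1$, then $Q(g)\le1$.
- If $2\le T\le N^{1/8}$, the maximum is $\Theta(N^{1/4})$.
- If $N^{1/8}\le T\le N^{1/2}$, the maximum is $\Theta(N^{1/6}T^{2/3})$.

Thus any upper bound computed from the power spectrum, including the one for $t$-fold rejection sampling, is exponentially large on some function that needs only two queries.

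To bound the gap, we characterize the hard functions. Every function with $Q(f)\gg N^{1/4}$ is constant on the cosets of a large subspace $Y$, apart from a few exceptional points. If the largest number of these points in one coset is $k$, then
$$Q_\varepsilon(f)=(1+o(1))\,c_\varepsilon\sqrt{|Y|/k},\qquad c_\varepsilon:=\tfrac12\arccos\sqrt\varepsilon .$$
The low-weight functions treated in [CKOR13] correspond to $Y=\mathbb Z_2^n$.

The closest general bounds come from learning theory. Servedio and Gortler [SG04] proved $Q(f)=\Omega(1/\sqrt{\gamma_f})$ for a combinatorial parameter $\gamma_f$, which we recall in Sect. 5. Kothari [Kot14], improving on [AS05], proved $Q(f)=O\bigl(n/\sqrt{\gamma_f\log(1/\gamma_f)}\bigr)$. These bounds differ by a factor of order $\sqrt n$ on exponentially hard functions. The adversary bound [LMR+11] expresses $Q(f)$ up to a constant factor as the value of a semidefinite program, but gives neither a description of the hard functions nor the leading constant. Whether correlations determine a subset of $\mathbb Z_2^n$ up to translation was studied by Pebody [Peb16]. Our question is whether they determine the difficulty of locating a translate.

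Section 2 fixes notation and collects the results we use. Section 3 characterizes the hard functions, and Sect. 4 solves Problem 2. Section 5 treats correlations of higher order, and Sect. 6 lists open questions. Appendix A proves a search lower bound, and Appendix B contains a Fourier computation.

## 2 Fourier analysis and query primitives

Capital letters denote sign functions, so $F=(-1)^f$ and $G=(-1)^g$. Since divisibility will matter, we use the unnormalized transform
$$\hat F(\xi):=\sum_x(-1)^{\xi\cdot x}F(x).$$
We write $\delta(x)$ for the function that equals $1$ at $x=0$ and $0$ elsewhere.

**Definition 1.** Functions $f,g$ are *homometric* if $|\hat F(\xi)|=|\hat G(\xi)|$ for all $\xi$. They are *$p$-equivalent* if, for all $j\le p$ and all $v_1,\dots,v_j$,
$$\sum_xF(x+v_1)\cdots F(x+v_j)=\sum_xG(x+v_1)\cdots G(x+v_j).$$
These sums are the *correlations of order $j$*.

Let $d_f(v):=|\{x:f(x)\ne f(x+v)\}|$. The Hamming distance between $f_s$ and $f_{s'}$ is $d_f(s+s')$, so $d_f$ is subadditive. Moreover,
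$$N-2d_f(v)=\frac1N\sum_\xi(-1)^{\xi\cdot v}\hat F(\xi)^2 .$$
Hence $f$ and $g$ are homometric if and only if $d_f=d_g$. Equivalently, $f$ is $2$-equivalent to $g$ or to $g+1$.

The vectors $v$ with $d_f(v)=0$ are the *undetectable shifts*. They form a subspace, which is the same for homometric functions. Passing to the quotient by this subspace preserves query complexity and both relations in Definition 1. So does adding dummy variables. We call $f$ *aperiodic* if its only undetectable shift is $0$.

Algorithms access the oracle $|b,x\rangle\mapsto(-1)^{bf_s(x)}|b,x\rangle$. We use the following known results, in which $0<\varepsilon\le1/2$.

**Fact.**

1. *Search* [BBHT98]. Given $0<\theta\le N$, there is an algorithm with $O(\sqrt{N/\theta}\log(1/\varepsilon))$ queries that returns either a marked item or "none". If at least $\theta$ of the $N$ items are marked, it returns "none" with probability at most $\varepsilon$.
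2. *Search with a known count* [BHMT02]. If exactly $k\ge1$ of $M$ items are marked and $k$ is known, then $\lceil c_\varepsilon\sqrt{M/k}\rceil$ queries find one with probability at least $1-\varepsilon$. (The initial amplitude is damped to avoid overshooting.)
3. *Oracle identification* [AIK+04; Kot14, Prop. 2]. An oracle from a known list of $M$ candidates can be identified with error $\varepsilon$ using $O(\sqrt M\log(1/\varepsilon))$ queries.
4. *Bent functions* [Röt10]. A function $\beta$ on $m$ bits is *bent* if all Fourier coefficients of $(-1)^\beta$ are $\pm2^{m/2}$. Such functions exist for all even $m$. The states $2^{-m/2}\sum_x(-1)^{\beta(x+s)}|x\rangle$ are then orthonormal, so one query finds $s$ exactly. This still works if an unknown constant is added to $\beta$.

## 3 Characterization of hard functions

In this section we show that every sufficiently hard instance amounts to one Grover search inside a coset. All the remaining work costs $O(N^{1/4})$ queries.

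### 3.1 Nearly periodic functions

Let $Y$ be a subspace. Define $\bar f$ by replacing $f$ on each coset of $Y$ with its majority value there, breaking ties arbitrarily. The *exceptional set* is $E:=\{x:f(x)\ne\bar f(x)\}$. For a coset $C$, put $a_C(f):=|E\cap C|$, and let $k_Y(f):=\max_Ca_C(f)$. Then
$$|E|\le\max_{v\in Y}d_f(v)\le2|E|. \tag{1}$$
The second inequality holds because $\bar f$ is invariant under $Y$. The first follows from
$$\sum_{v\in Y}d_f(v)=\sum_C2a_C(|Y|-a_C)\ge|Y||E|.$$

If every coset has few exceptional points, then shifts in $Y$ are hard to tell apart.

**Lemma 2.** If $f$ is aperiodic, $Y$ is a nonzero subspace, and $0<\varepsilon<1/2$, then
$$Q_\varepsilon(f)\ge c_\varepsilon\sqrt{|Y|/k_Y(f)}-2 .$$

The proof adapts the sharp lower bound for unstructured search and is given in Appendix A.

The next lemma produces such a subspace. It is in the spirit of Fournier's theorem that a set of nearly maximal additive energy is close to a coset [Fou77].

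**Lemma 3.** Let $r>0$. If more than $8r$ vectors $b$ satisfy $d_f(b)\le r$, then $Y:=\{v:d_f(v)\le2r\}$ is a subspace.

*Proof.* Let $B$ be the set of these vectors $b$, and let $\Delta_v:=\{x:f(x)\ne f(x+v)\}$. For all $v$ and $b$,
$$\Delta_v\,\triangle\,(\Delta_v+b)=\Delta_b\,\triangle\,(\Delta_b+v),$$
since both sides are the support of $f(x)+f(x+v)+f(x+b)+f(x+v+b)$. For $b\in B$ the right side has at most $2r$ elements, so
$$d_f(v)-|\Delta_v\cap(\Delta_v+b)|\le r.$$
The sum of $|\Delta_v\cap(\Delta_v+b)|$ over all $b\in\mathbb Z_2^n$ is $d_f(v)^2$. Averaging over $B$ therefore gives
$$d_f(v)\Bigl(1-\frac{d_f(v)}{|B|}\Bigr)\le r\qquad\text{for every }v. \tag{2}$$
If $v$ is a sum of two elements of $Y$, then $d_f(v)\le4r<|B|/2$. Now (2) gives $d_f(v)\le2r$, so $v\in Y$. ∎

**Definition 4.** Let $r_0:=2^{\lfloor n/2\rfloor}$. An aperiodic function $f$ is *nearly periodic* if more than $8r_0$ vectors $b$ satisfy $d_f(b)\le r_0$. In this case, set
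$$Y_f:=\{v:d_f(v)\le2r_0\},\qquad \kappa(f):=\sqrt{|Y_f|/k_{Y_f}(f)} .$$
For all other aperiodic functions, set $\kappa(f):=0$.

By Lemma 3, $Y_f$ is a subspace. Aperiodicity ensures that $k_{Y_f}(f)\ge1$.

### 3.2 Narrowing down the shift

Call a set $S$ of candidate shifts *$r$-small* if $|S|\le8r$. Call it *$r$-narrow* if $d_f(s'+s'')\le r$ for all $s',s''\in S$. The following procedure takes a set that is $\rho$-small or $\rho$-narrow and uses at most one search to halve $\rho$.

> **Halve**$(S,\rho)$
>
> 1. If $S$ is $(\rho/2)$-narrow, return $S$.
> 2. Otherwise, if $S$ is $\rho$-small, let $\mu$ be the pointwise majority of the functions $f_{s'}$ with $s'\in S$. Search with threshold $\rho/4$ for an $x$ such that $f_s(x)\ne\mu(x)$. If one is found, return $\{s'\in S:f_{s'}(x)\ne\mu(x)\}$. If not, return the set of $s'\in S$ for which $f_{s'}$ has distance less than $\rho/4$ from $\mu$.
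> 3. Otherwise, let $Y=\{v:d_f(v)\le2\rho\}$, form $\bar f$ and $E$, and pick $s_0\in S$. Search with threshold $\rho/4$ for an $x$ such that $f_s(x)\ne\bar f(x+s_0)$. Return $S\cap(x+E)$ if one is found, and $\varnothing$ if not.

Step 2 is a step of Littlestone's halving algorithm [Lit88], whose quantum form is used in [Kot14]. Step 3 is where we use the group structure.

**Lemma 5.** Let $r\le N$ be a power of two and let $0<\varepsilon\le 1/2$. With $O(\sqrt{N/r}\log(1/\varepsilon))$ queries, one can compute a set that is $r$-small or $r$-narrow and that contains $s$ with probability at least $1-\varepsilon$.

*Proof.* We first check two properties of **Halve**. Its output is always $(\rho/2)$-small or $(\rho/2)$-narrow. Also, it discards $s$ only if a search returns "none" although at least $\rho/4$ items are marked. Both properties are clear for step 1.

In step 2, a successful search leaves at most $|S|/2\le4\rho$ candidates. An unsuccessful search leaves candidates at pairwise distance less than $\rho/2$. It discards $s$ only if $f_s$ differs from $\mu$ in at least $\rho/4$ places.

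In step 3, $S$ is $\rho$-narrow and has more than $8\rho$ elements. Lemma 3, applied to the vectors in $S+s_0$, shows that $Y$ is a subspace, and $S\subseteq s_0+Y$. Since $S$ is not $(\rho/2)$-narrow, (1) gives $\rho/4<|E|\le2\rho$. The output is therefore $(\rho/2)$-small. If $s\in S$, then $\bar f(x+s_0)=\bar f(x+s)$, so the marked set is exactly $E+s$. It has more than $\rho/4$ elements, and every marked $x$ satisfies $s\in x+E$.

Start from $S=\mathbb Z_2^n$ and run **Halve** for $\rho=N,N/2,\dots,2r$. When $\rho=2^ir$, allow the search an error of $2^{-i}\varepsilon$. The total error is at most $\varepsilon$, and the number of queries is
$$\sum_{i\ge1}O\Bigl(2^{-i/2}\sqrt{N/r}\,\bigl(i+\log(1/\varepsilon)\bigr)\Bigr)=O\bigl(\sqrt{N/r}\log(1/\varepsilon)\bigr).\qquad∎$$

### 3.3 A formula for the query complexity

**Theorem 6.** Fix $0<\varepsilon<1/2$ and $\lambda>0$. Every aperiodic $f$ satisfies
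$$c_\varepsilon\,\kappa(f)-2\;\le\;Q_\varepsilon(f)\;\le\;(c_\varepsilon+\lambda)\,\kappa(f)+O_{\varepsilon,\lambda}(N^{1/4}).$$
In particular, if $Q(f)=\omega(N^{1/4})$, then $Q_\varepsilon(f)=(1+o(1))\,c_\varepsilon\kappa(f)$.

*Proof.* The lower bound is Lemma 2. For the upper bound, choose $0<\varepsilon'<\varepsilon/2$ such that $c_{\varepsilon-2\varepsilon'}\le c_\varepsilon+\lambda$. Apply Lemma 5 with $r=r_0$ and error $\varepsilon'$. This takes $O(N^{1/4})$ queries and yields a set $S$. If $S$ is $r_0$-small, oracle identification with error $\varepsilon'$ finishes with $O(N^{1/4})$ more queries.

Otherwise $S$ is $r_0$-narrow and $|S|>8r_0$. Then $f$ is nearly periodic, and $S$ lies in one coset $s_0+Y$ of $Y:=Y_f$. Choose a coset $C$ with $a_C(f)=k_Y(f)$. Among the $|Y|$ points $x\in C+s_0$, mark those with $f_s(x)\ne\bar f(x+s_0)$. Provided that $s\in S$, the marked set is $(E\cap C)+s$, which has exactly $k_Y(f)$ elements.

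We find a marked $x$ with error $\varepsilon-2\varepsilon'$ using at most $\lceil(c_\varepsilon+\lambda)\kappa(f)\rceil$ queries. Then $s\in x+E$, and $|E|\le2r_0$ by (1). Oracle identification with error $\varepsilon'$ again finishes with $O(N^{1/4})$ queries. The total error is at most $\varepsilon$. ∎

### 3.4 The hardest functions

In [CKOR13], two kinds of function were shown to need $\Omega(\sqrt N)$ queries: aperiodic functions of bounded weight, and a single variable altered at one point. Theorem 6 gives the full list. It also shows that no function is asymptotically harder than a delta function, even in the leading constant.

**Corollary 7.** Consider a sequence of aperiodic functions $f$ with $n\to\infty$, and fix $0<\varepsilon<1/2$.

1. We have $Q(f)=\Omega(\sqrt N)$ if and only if $f$ differs in $O(1)$ points from a function of $O(1)$ parities.
2. Every nonzero limit point of $Q_\varepsilon(f)/\sqrt N$ equals $c_\varepsilon/\sqrt j$ for some positive integer $j$.
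3. If no $f$ in the sequence has weight $1$ or $N-1$, then $j\ge2$.

*Proof.* For nearly periodic $f$, with $Y=Y_f$, the number
$$j:=N/\kappa(f)^2=(N/|Y|)\,k_Y(f)$$
is a positive integer. It bounds both the index of $Y$ and $|E|$. By Theorem 6, $j$ is bounded along any subsequence of complexity $\Omega(\sqrt N)$, and there $Q_\varepsilon(f)=(1+o(1))c_\varepsilon\sqrt{N/j}$. This proves part 2. It also proves the forward direction of part 1, since $\bar f$ is a function of $\log_2(N/|Y|)$ parities. The reverse direction is Lemma 2, with $Y$ the common kernel of the parities. Finally, $j=1$ forces $Y=\mathbb Z_2^n$ and $|E|=1$. ∎

## 4 Functions with the same power spectrum

We now solve Problem 2.

**Theorem 8.** Let $n$ be sufficiently large and let $2\le T\le\sqrt N$. Among homometric pairs $f,g$ on $n$ bits with $Q(f)\le T$, the largest value of $Q(g)$ is
$$\Theta\bigl(N^{1/4}+N^{1/6}T^{2/3}\bigr).$$

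After treating the case $T=1$, we prove the upper bound and then give one construction for each of its two terms.

### 4.1 One query

**Proposition 9.** Let $T\geq 1$ be an integer. If $f$ and $g$ are $2T$-equivalent, then $\mathrm{BHSP}_f$ and $\mathrm{BHSP}_g$ have the same optimal success probability with $T$ queries. In particular, homometric functions have the same optimal success probability with one query.

*Proof.* Fix a $T$-query algorithm for $f$, and let $|\psi(h)\rangle$ be its final state on oracle $h$. The amplitudes of this state are polynomials of degree at most $T$ in the values $(-1)^{h(x)}$ [BBC+01]. Define
$$|\Psi^f_s\rangle:=N^{-1/2}\sum_u|u\rangle|\psi(f_{s+u})\rangle,$$
and define $|\Psi^g_s\rangle$ in the same way. Because of the average over $u$, the inner product $\langle\Psi^f_s|\Psi^f_{s'}\rangle$ is a linear combination of correlations of $f$ of order at most $2T$. The same combination of correlations of $g$ gives $\langle\Psi^g_s|\Psi^g_{s'}\rangle$. The two families thus have equal Gram matrices, so one unitary maps $|\Psi^g_s\rangle$ to $|\Psi^f_s\rangle$ for all $s$.

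To solve $\mathrm{BHSP}_g$, prepare $|\Psi^g_s\rangle$ with $T$ queries and apply this unitary. Measure $u$, perform the final measurement of the original algorithm, and add $u$ to its answer. The worst-case success probability does not decrease. The argument is symmetric in $f$ and $g$. The last claim follows because $g$ and $g+1$ define equivalent problems. ∎

### 4.2 The upper bound

The power spectrum determines $Y_f$, but not how the exceptional points are distributed among its cosets. A divisibility argument recovers the second moment of this distribution.

**Lemma 10.** Let $f,g$ be homometric and nearly periodic, and let $Y:=Y_f=Y_g$. Then
$$\sum_Ca_C(f)^2=\sum_Ca_C(g)^2 .$$

*Proof.* Write $F=\bar F-2\Phi$, where $\Phi$ equals $\bar F$ on $E$ and vanishes elsewhere. Every Fourier coefficient of $\bar F$ is a multiple of $|Y|$, since $\bar F$ is integer-valued and constant on cosets of $Y$. By (1) and Definition 4,
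$$|2\hat\Phi(\xi)|\le2|E|\le4r_0<|Y|/2 .$$
Hence $|2\hat\Phi(\xi)|$ is the distance from $|\hat F(\xi)|$ to the nearest multiple of $|Y|$. It is therefore determined by the power spectrum.

The sum of $\Phi$ over a coset $C$ is $\pm a_C(f)$. Parseval's identity on $\mathbb Z_2^n/Y$ gives
$$\sum_Ca_C(f)^2=\frac{|Y|}{N}\sum_{\xi\in Y^\perp}\hat\Phi(\xi)^2,$$
and the right side is the same for $g$. ∎

*Proof of the upper bound in Theorem 8.* We may assume that both functions are aperiodic, since passing to the quotient only decreases $N$. If they are not nearly periodic, Theorem 6 gives $Q(g)=O(N^{1/4})$. Otherwise Lemma 10 gives
$$k_Y(f)^2\le\sum_Ca_C(f)^2=\sum_Ca_C(g)^2\le\frac N{|Y|}\,k_Y(g)^2 .$$
Thus $\kappa(g)^2\le\sqrt{N/|Y|}\,\kappa(f)^2$. Multiplying by $\kappa(g)\le\sqrt{|Y|}$, we obtain
$$\kappa(g)^3\le\sqrt N\,\kappa(f)^2.$$
By Theorem 6, $\kappa(f)=O(T)$ and $Q(g)=O(\kappa(g)+N^{1/4})$. The bound follows. ∎

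### 4.3 Matching constructions

Both constructions combine several functions in the manner of the Maiorana–McFarland bent functions. Given *components* $h_z(v)$ indexed by $z\in\mathbb Z_2^a$, define their *join* by
$$J(z,w,v):=z\cdot w+h_z(v),\qquad w\in\mathbb Z_2^a .$$
The Fourier coefficient of $(-1)^J$ at $(\zeta,\omega,\nu)$ is $2^a(-1)^{\zeta\cdot\omega}\hat H_\omega(\nu)$. Replacing a component by a homometric one therefore preserves the power spectrum of the join.

Below, $m\ge2$ is even, $q:=2^m$, and $\beta$ is a bent function on $m$ bits. We write $s_z,s_w,\dots$ for the blocks of the hidden shift.

#### 4.3.1 Two queries versus $N^{1/4}$

For $t\in\mathbb Z_2^4$ and $x,y\in\mathbb Z_2^m$, let
$$h(t,x,y):=\begin{cases}t_4+\beta(y)&\text{if }t_3=0\text{ and }x=0,\\ 1&\text{if }(t_1,t_2,t_3)=(0,0,1)\text{ and }y=0,\\ t_1t_2&\text{otherwise.}\end{cases}$$
The variables $x$ and $y$ play very different roles. At $(t,x)=(0,0)$, the function is bent in $y$. In contrast, it depends on $x$ only through whether $x=0$. The power spectrum does not register this difference.

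**Lemma 11.** The functions $h(t,x,y)$ and $h(t,y,x)$ are homometric.

The proof is a direct computation, given in Appendix B.

**Theorem 12.** For $n=2m+12$, there are homometric aperiodic functions $f,g$ with $Q(f)\le2$ and $Q(g)\ge c_{1/3}N^{1/4}/8-2$.

*Proof.* Take $a=4$, and let $b(t,x)$ be a bent function on $m+4$ bits. Let $f$ be the join with $h_0=h$ and $h_z(t,x,y)=b(t,x)$ for $z\ne0$. Let $g$ be the same join with $h_0(t,x,y)=h(t,y,x)$. By Lemma 11, $f$ and $g$ are homometric.

For every fixed $y$, the function $f$ agrees with the bent function $z\cdot w+b(t,x)$ on at least a $15/16$ fraction of the points $(z,w,t,x)$. Make the first query with $y=0$ and these four variables in uniform superposition. The resulting state has overlap at least $7/8$ with the state of the correspondingly shifted bent function. Measuring in the basis of Fact 4 returns $(s_z,s_w,s_t,s_x)$ with probability at least $49/64>2/3$.

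For the second query, set $(z,w,t,x)$ to the measured value. If this value is correct, the oracle restricts to $\beta(y+s_y)$, and we obtain $s_y$ exactly. So $Q(f)\le2$. The algorithm outputs $s$ itself with probability greater than $1/2$, so $f$ is aperiodic, and hence so is $g$.

Let $Y$ be the subspace of the $y$ coordinates. On each coset of $Y$, the function $g$ is constant except possibly at $y=0$. Thus $k_Y(g)=1$, and Lemma 2 applies with $|Y|=q=\sqrt N/64$. ∎

#### 4.3.2 Polynomials

The second construction uses the $p$-wise independence of the values of a random polynomial of degree less than $p$ [Jof74]. Such a polynomial can vanish everywhere, whereas a monic polynomial of degree $p$ has at most $p$ roots. Theorem 8 needs only $p=2$. We use the general case in Sect. 5.

**Theorem 13.** Let $p\ge2$, $q\ge p$, $\ell\ge0$, $L=2^\ell$, and $a=\lceil\log_2(p+2)\rceil$. On $2a+(p+1)m+\ell$ bits, there are $p$-equivalent aperiodic functions $f,g$ with the following properties.

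1. $\mathrm{BHSP}_f$ can be solved exactly with $p+O(\sqrt L)$ queries, and with $p+3$ queries if $L=1$.
2. $Q(g)\ge c_{1/3}\sqrt{qL/p}-2$.

*Proof.* Identify $\mathbb Z_2^m$ with the field $\mathbb F_q$, and fix distinct elements $\alpha_0,\dots,\alpha_{p-1}$. For $x\in\mathbb F_q^p$ and $c\in\{0,1\}$, let
$$P_{c,x}(y):=x_0+x_1y+\dots+x_{p-1}y^{p-1}+cy^p .$$
Number the elements of $\mathbb Z_2^a$ from $0$. Define components in the variables $x$, $y\in\mathbb F_q$, and $u\in\mathbb Z_2^\ell$ by
$$h_j:=\beta(P_{c,x}(\alpha_j))\quad(0\le j<p),\qquad h_p:=\delta(u)\,\delta(P_{c,x}(y)),\qquad h_{p+1}:=h_p\cdot\beta(y).$$
All other components are zero. Let $f$ be the join for $c=0$, and let $g$ be the join for $c=1$.

*Equivalence.* Consider a product of at most $p$ shifted copies of the sign function, and fix every variable except $x$. We have $P_{c,x+x'}=P_{c,x}+P_{0,x'}$. Each factor therefore depends on $(c,x)$ only through the value of $P_{c,x}$ at one fixed field element. For uniform $x$, the values at up to $p$ distinct elements are independent and uniform, whatever $c$ is. The sum of the product over $x$ is thus independent of $c$.

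*The algorithm for $f$.* For fixed values of the other variables, the oracle equals $s_z\cdot w$ plus a constant. One query gives $s_z$ [BV97]. From then on we can query any chosen shifted component, up to an additive constant. We proceed as follows.

- For each $j<p$, restrict the shifted $h_j$ to $x=(x_0,0,\dots,0)$. This gives $\beta(x_0+P_{0,s_x}(\alpha_j))$, so one query reveals $P_{0,s_x}(\alpha_j)$. Interpolation then gives $s_x$.
- If $L>1$, learn the additive constant for $h_p$ by querying at $x=s_x+(1,0,\dots,0)$, where the shifted $h_p$ vanishes. At $x=s_x$, the shifted $h_p$ equals $\delta(u+s_u)$. Exact Grover search [BHMT02] finds $s_u$ with $O(\sqrt L)$ queries.
- At $x=s_x$ and $u=s_u$, the shifted $h_{p+1}$ equals $\beta(y+s_y)$. One query gives $s_y$.
- At $w=0$, the oracle is now a known function plus $z\cdot s_w$ plus a constant. One query gives $s_w$.

This recovers all of $s$, so $f$ is aperiodic. Since $p\ge2$, so is $g$.

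*The lower bound for $g$.* Let $Y$ be the subspace of the $(y,u)$ coordinates, so that $|Y|=qL$. On each coset of $Y$, the function $g$ is constant except possibly where $u=0$ and $P_{1,x}(y)=0$. There are at most $p$ such points, so $k_Y(g)\le p$. Apply Lemma 2. ∎

*Proof of the lower bound in Theorem 8.* For $T\le N^{1/8}$, the term $N^{1/4}$ dominates. Use Theorem 12 with at most three dummy variables.

For $T>N^{1/8}$, use Theorem 13 with $p=2$. Then $Q(f)\le C\sqrt L$ for an absolute constant $C$. Let $L$ be the largest power of two not exceeding $\min\{(T/C)^2,N/2^{16}\}$, so that $L=\Theta(T^2)$. Let $m$ be the largest even integer with $4+3m+\ell\le n$, and pad to $n$ bits. Then $m\ge4$ and $q=\Theta((N/L)^{1/3})$. Hence $Q(f)\le T$ and
$$Q(g)=\Omega(\sqrt{qL})=\Omega(N^{1/6}T^{2/3}).\qquad∎$$

## 5 Correlations of higher order

One might hope to close the gap by supplementing the power spectrum with a few higher correlations. We show that no bounded order suffices, and we determine the order that does.

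**Theorem 14.** The following statements hold with absolute constants, for $p\ge2$.

1. If $N^{1/(p+1)}/p$ is sufficiently large, there are $p$-equivalent functions $f,g$ on $n$ bits with $Q(f)\le p+3$ and $Q(g)=\Omega(N^{1/(2p+2)}/\sqrt p)$.
2. If $p$ is even and $f,g$ are $p$-equivalent, then $Q(g)=O\bigl(nN^{1/(2p)}Q(f)\bigr)$.

Consequently, $p(n)$-equivalence forces $Q(g)\le\mathrm{poly}(n)\,Q(f)$ if and only if $p(n)=\Omega(n/\log n)$.

*Proof.* For part 1, use Theorem 13 with $L=1$ and the largest even $m$ satisfying $2a+(p+1)m\le n$, and pad to $n$ bits. Since $a\le p+1$, we have $q\ge N^{1/(p+1)}/16$.

For part 2, we may assume that the functions are nonconstant and aperiodic. For a set $S$ of at least two shifts, let
$$\gamma_f(S):=\max_x\min_{b\in\mathbb Z_2}\frac{|\{s\in S:f(x+s)=b\}|}{|S|},\qquad\gamma_f:=\min_S\gamma_f(S).$$
The bounds quoted in Sect. 1 give $Q(f)=\Omega(\gamma_f^{-1/2})$ [SG04] and $Q(g)=O(n\gamma_g^{-1/2})$ [Kot14]. It therefore suffices to prove $\gamma_f(S)\le2N^{1/p}\gamma_g(S)$ for every $S$.

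Let $x_0$ attain $\gamma:=\gamma_f(S)$, and let $A\subseteq S$ be the corresponding minority set. Define weights $\omega(s):=(1_A(s)-\gamma)/|S|$ for $s\in S$. They sum to zero and have absolute value at most $1/|S|$. Hence
$$\Bigl|\sum_{s\in S}\omega(s)F(x_0+s)\Bigr|=2\gamma(1-\gamma)\ge\gamma,\qquad\Bigl|\sum_{s\in S}\omega(s)G(x+s)\Bigr|\le2\gamma_g(S)\quad\text{for all }x.$$
Expanding the $p$th powers and using $p$-equivalence, we get
$$\gamma^p\le\sum_x\Bigl(\sum_{s}\omega(s)F(x+s)\Bigr)^p=\sum_x\Bigl(\sum_{s}\omega(s)G(x+s)\Bigr)^p\le N\,(2\gamma_g(S))^p .$$
This proves part 2.

If $p=\Omega(n/\log n)$, part 2 applied to $p$ or $p-1$ gives a polynomial ratio. Otherwise $N^{1/(p+1)}$ is superpolynomial in $n$ along a subsequence, and part 1 gives a superpolynomial ratio there. ∎

## 6 Conclusions

Table 1 summarizes what the complexity of one function implies about the functions homometric to it.

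| Bound $T$ on $Q(f)$ | Largest possible $Q(g)$ | Extremal example |
|---|---|---|
| $T=1$ | $1$ | bent functions |
| $2\le T\le N^{1/8}$ | $\Theta(N^{1/4})$ | Theorem 12 |
| $N^{1/8}\le T\le N^{1/2}$ | $\Theta(N^{1/6}T^{2/3})$ | Theorem 13 with $p=2$ |

*Table 1. The largest gap between homometric functions.*

The power spectrum recognizes both extremes: the one-query functions and the functions of complexity $\Theta(\sqrt N)$. Between them, it can be wrong by an exponential factor. Above $N^{1/4}$, the missing information is the single number $k_{Y_f}(f)$, and Theorem 6 uses it to give an asymptotically optimal algorithm.

Several questions remain open.

1. For fixed even $p\ge4$, Theorem 14 places the exponent of the largest ratio $Q(g)/Q(f)$ between $1/(2p+2)$ and $1/(2p)$. What is its value? For $p=2$ it equals the upper endpoint.
2. Correlations of order $2T$ determine the performance of $T$ queries. For every fixed $T$, can a function solvable with $T+1$ queries be $2T$-equivalent to an exponentially hard one? Theorem 12 settles the case $T=1$.
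3. Is there an explicit formula for $Q(f)$, up to a constant factor, below $N^{1/4}$?
4. What is the analogue of Theorem 8 for shifts in a cyclic group?

## A Lower bound for nearly constant cosets

This appendix proves Lemma 2. We use the hybrid argument of [BBBV97], measuring distances by angles as in the sharp bounds for search [Zal99, DH09].

*Proof of Lemma 2.* Let $k:=k_Y(f)$, so that $1\le k\le|Y|/2$. Define $\theta\in(0,\pi/4]$ by $\sin^2\theta=k/|Y|$. Consider a $T$-query algorithm with error at most $\varepsilon$. For $s\in Y$, let $|\psi_{s,j}\rangle$ be its final state when the first $j$ queries are answered by $\bar f$ and the rest by $f_s$. Put
$$|\Psi_j\rangle:=|Y|^{-1/2}\sum_{s\in Y}|s\rangle|\psi_{s,j}\rangle .$$

For each $x$, at most $k$ shifts $s\in Y$ satisfy $f_s(x)\ne\bar f(x)$. Let $|\phi_j\rangle$ be the state just before query $j$ when all earlier queries were answered by $\bar f$. This state does not depend on $s$. Writing $O_h$ for the oracle of a function $h$, we get
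$$\langle\Psi_{j-1}|\Psi_j\rangle=\frac1{|Y|}\sum_{s\in Y}\langle\phi_j|O_{f_s}O_{\bar f}|\phi_j\rangle\ge1-\frac{2k}{|Y|}=\cos2\theta .$$
The angle $\arccos|\langle\cdot|\cdot\rangle|$ satisfies the triangle inequality. Hence the angle between $|\Psi_0\rangle$ and $|\Psi_T\rangle$ is at most $2T\theta$.

Let $\Pi$ project onto the event that the algorithm's output equals the first register. Since $f$ is aperiodic, correctness gives $\|\Pi|\Psi_0\rangle\|^2\ge1-\varepsilon$. In $|\Psi_T\rangle$ the output is independent of $s$, so $\|\Pi|\Psi_T\rangle\|^2\le1/|Y|\le\sin^2\theta$. The angle from a unit vector $|\Psi\rangle$ to the range of $\Pi$ is $\pi/2-\arcsin\|\Pi|\Psi\rangle\|$. Another use of the triangle inequality yields
$$2c_\varepsilon=\arcsin\sqrt{1-\varepsilon}\le(2T+1)\theta .$$
Finally, $1/\theta\ge\cot\theta\ge\sqrt{|Y|/k}-1$ and $c_\varepsilon<1$. Therefore $T\ge c_\varepsilon\sqrt{|Y|/k}-2$. ∎

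## B A power spectrum with an extra symmetry

*Proof of Lemma 11.* The sign function of $h$ is
$$H=A_0(t)+\delta(x)A_1(t)+\delta(y)A_2(t)+\delta(x)(-1)^{\beta(y)}A_3(t),$$
where
$$A_0=(-1)^{t_1t_2},\quad A_1=-\delta(t_3)(-1)^{t_1t_2},\quad A_2=-2\delta(t_1)\delta(t_2)\delta(t_3+1),\quad A_3=\delta(t_3)(-1)^{t_4}.$$
Since $\beta$ is bent,
$$\hat H(\tau,\xi,\eta)=q^2\delta(\xi)\delta(\eta)\hat A_0(\tau)+q\,\delta(\eta)\hat A_1(\tau)+q\,\delta(\xi)\hat A_2(\tau)\pm\sqrt q\,\hat A_3(\tau).$$
We must show that the absolute value is unchanged when $\xi$ and $\eta$ are exchanged.

Suppose first that $\tau_4=1$. The functions $A_0,A_1,A_2$ do not depend on $t_4$, so their coefficients vanish. Thus $|\hat H|=\sqrt q\,|\hat A_3(\tau)|$, which depends on neither $\xi$ nor $\eta$.

Now suppose that $\tau_4=0$. Then $\hat A_3(\tau)=0$, while
$$\hat A_1(\tau)=-4(-1)^{\tau_1\tau_2},\qquad\hat A_2(\tau)=-4(-1)^{\tau_3}.$$
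If $\xi$ and $\eta$ are both nonzero, then $\hat H=0$. If exactly one of them is zero, then $|\hat H|=4q$. If both are zero, exchanging them has no effect. ∎
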